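# Simultaneous height balancing and the nested inverse absolute 1-center location problem on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nested inverse absolute 1-center location problem, $p$ vertices of a rooted tree with $n$ unweighted vertices are prescribed. The edge lengths have to be changed within given bounds and at minimum linear cost so that every prescribed vertex becomes an absolute 1-center of the subtree below it. For one center, Alizadeh and Burkard solved this problem in polynomial time, with and without topology changes. We show that for several centers the two cases separate. If no essential topology change can occur, in particular if all lower bounds are positive, the problem with integer data can be solved with $n^{\log_2p+O(1)}$ and also with $2^{O(p)}n^{O(1)}$ arithmetic operations. Even for binary trees with positive lower bounds there is no polynomial algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the Satisfiability Hypothesis of Stearns and Hunt, no algorithm runs in time $2^{O(\log^{2-\varepsilon}|I|)}$ for any $\varepsilon>0$, where $|I|$ is the binary input length. If topology changes are allowed, the problem is NP-hard, and W[1]-hard with respect to $p$, already on caterpillars.

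**Keywords:** network center location, inverse optimization, height balancing, quasi-polynomial algorithms

## 1 Introduction

Service systems are often hierarchical. In a tree-shaped road or supply network, a main station is responsible for the whole network, a regional station for the part which is reached through it, and a local station for a still smaller part. Ideally, each station is an *absolute 1-center* of its region, that is, a point whose largest distance to the vertices of the region is minimum. Handler [11] showed that in an unweighted tree such a point is the midpoint of a longest path.

If the stations cannot be moved, one may adjust the network instead. This leads to *inverse location problems*; see Heuberger [13] for a survey of inverse optimization. Cai, Yang and Zhang [7] proved that the inverse 1-center problem with variable edge lengths is NP-hard on directed graphs. For trees, Yang and Zhang [17] treated the vertex center with positive modified lengths in $O(n^2\log n)$ time. Alizadeh and Burkard [2] reduced the inverse absolute 1-center problem to *balancing the heights* of two rooted trees. They obtained an $O(n^2)$ algorithm for the case without an *essential topology change*, that is, without contraction of the path from the center to a branching vertex. Admitting such changes multiplies their running time by a factor smaller than $n$. Faster methods are known if lengths may only be increased [4] or if the costs are uniform [3].

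All these papers prescribe one center. We ask what happens when *several nested centers are prescribed, so that heights must be balanced at many vertices at once*. To our knowledge this question has not been studied. Two extreme cases are easy. One center is the case of [2]. If the tree is binary, all lengths stay positive and every branching vertex is a center, the problem is a linear program. In between, one has to decide which paths become longest, and these decisions interact. For $p$ centers, enumeration leads to $n^{2p}$ linear programs.

We obtain the following results for unweighted trees with integer data in binary encoding.

* Without essential topology changes, $n^{\log_2p+O(1)}$ operations suffice, and so do $2^{O(p)}n^{O(1)}$ operations (Theorem 5.1).
* The same case has no polynomial algorithm unless $\mathrm{FPT}=\mathrm W[1]$. Under the Satisfiability Hypothesis [16], the exponent $2$ in the resulting time bound $2^{O(\log^2|I|)}$ is best possible, and the problem is neither polynomially solvable nor NP-hard (Corollary 5.5).
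* With topology changes, the problem is NP-hard and W[1]-hard with respect to $p$ (Theorem 6.1).

Our algorithms pass piecewise linear functions from the leaves to the root. The closest work on this technique is that of Kolmogorov, Pock and Rolínek [14] on nonconvex total variation problems on trees. They bound the number of breakpoints linearly for untruncated edge costs and exponentially for truncated ones. In our recursion, both the modification bounds and a truncation step create breakpoints. We control them by counting the alternations between convex and concave breakpoints along heavy paths in the sense of Sleator and Tarjan [15]. The resulting growth rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths, see Gusfield [10] and Carstensen [8].

Section 2 states the problem and relates it to simultaneous height balancing. Section 3 provides the counting tools, and Section 4 solves the balancing problem. Section 5 contains the upper and lower bounds for the location problem without essential topology change. The general case is treated in Section 6.

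## 2 Problem statement and main solution ideas

### 2.1 Problem statement

Let $T$ be a tree with $n$ vertices and root $\rho$. For a vertex $v$, let $T_v$ be the subtree formed by $v$ and its descendants, let $n_v=|V(T_v)|$, and let $C(v)$ be the set of children of $v$. Every edge $e$ has a length $\ell(e)$, bounds $0\le \ell_{low}(e)\le\ell(e)\le\ell_{upp}(e)$, and costs $c^+(e),c^-(e)\ge0$ per unit of increase and reduction. All these numbers are integers.

A set $S$ of $p\ge1$ vertices, the *facilities*, is given. We write $p_v=|S\cap V(T_v)|$. We assume that every facility has at least two children, which can be arranged by attaching pendant edges of fixed length $0$. The *nested inverse absolute 1-center location problem* asks for real edge lengths $x(e)$ such that

(i) every $s\in S$ is an absolute 1-center of $T_s$ with respect to $x$,

(ii) $\ell_{low}(e)\le x(e)\le\ell_{upp}(e)$ for all edges $e$,

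(iii) subject to (i) and (ii), the following cost is minimum:
$$\sum_{e}\big(c^+(e)\max\{x(e)-\ell(e),0\}+c^-(e)\max\{\ell(e)-x(e),0\}\big).$$

By an *operation* we mean an arithmetic operation or a comparison on rational numbers whose length is polynomial in the input length $|I|$.

### 2.2 Main solution ideas based on the midpoint property

Let $e_v$ be the edge from $v$ to its parent. For the root we add an artificial edge $e_\rho$ of fixed length $0$. The *branch* $B_v$ consists of $T_v$ and $e_v$. Let $d_x$ denote distances with respect to $x$. The heights of $T_v$ and $B_v$ are given by $h_x(v)=0$ for a leaf and by
$$h_x(v)=\max_{w\in C(v)}b_x(w),\qquad b_x(v)=x(e_v)+h_x(v).\tag{1}$$
A child $w$ of $v$ is *tight* if $b_x(w)=h_x(v)$.

**Theorem 2.1** (Handler [11]) *The midpoint of a longest path of an unweighted tree is an absolute 1-center. Its largest distance to a vertex is half the length of this path.*

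Edges of length $0$ do not affect this theorem, since they can be contracted.

**Lemma 2.2** *Let $x\ge0$. A facility $s$ is an absolute 1-center of $T_s$ if and only if some vertex $u$ of $T_s$ with $d_x(s,u)=0$ has two children $w,w'$ with $b_x(w)=b_x(w')=h_x(s)$.*

**Proof.** By Theorem 2.1, $s$ is a center if and only if $T_s$ contains a path of length $2h_x(s)$. The stated condition yields such a path. For the converse, take $u=s$ if $h_x(s)=0$. Otherwise let $u$ be the top vertex of such a path. Each of the two parts into which $u$ divides the path has length at most $h_x(s)-d_x(s,u)$. Hence $d_x(s,u)=0$ and both parts have length $h_x(s)>0$. ∎

The following condition is the analogue of condition (16) in [2]. We say that *no essential topology change can occur* if
$$\begin{gathered}\text{for every }s\in S\text{ and every vertex }u\ne s\text{ of }T_s\text{ with }|C(u)|\ge2,\\ \text{the path from }s\text{ to }u\text{ contains an edge }e\text{ with }\ell_{low}(e)>0.\end{gathered}\tag{2}$$
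Call $x$ *balanced* if every facility has at least two tight children. The *simultaneous height balancing problem* asks for a balanced vector of minimum cost within the bounds (ii). By Lemma 2.2, it coincides with the location problem whenever (2) holds.

It is convenient to replace the bounds by penalties. Put
$$M=1+\sum_e\big(c^+(e)+c^-(e)\big)\big(1+\ell_{upp}(e)-\ell_{low}(e)\big).$$
Extend the cost of edge $e$ continuously to a function $f_e$ on $\mathbb R$, with slope $-M$ to the left of $\ell_{low}(e)$ and slope $M$ to the right of $\ell_{upp}(e)$. Then $f_e$ is nonnegative and convex and has at most four linear pieces. We use (1) for all real vectors $x$ and call $\sum_ef_e(x(e))$ the *penalized cost*.

**Lemma 2.3** *At every inner vertex of $T_v$, let a nonempty set of children be required to be tight. In addition, $b_x(v)=H$ or $b_x(v)\le H$ may be required for an integer $H$. Then the minimum penalized cost on $B_v$ is attained by an integer vector.*

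**Proof.** Choose a linear piece of every $f_e$ and use the heights $h(u),b(u)$ as variables. Every constraint bounds a variable, or a difference of two variables, by an integer. Thus the constraint matrix is totally unimodular. The objective is linear and nonnegative on the feasible set. Each of these finitely many linear programs is therefore infeasible or has an integer optimal solution. ∎

An integer vector which violates (ii) has penalized cost at least $M$, whereas every vector satisfying (ii) costs less than $M$. Hence the balancing problem is feasible if and only if the minimum penalized cost of a balanced vector is less than $M$. In this case every integer minimizer is an optimal solution.

We shall compute the minimum penalized cost of every branch as a function of its height. These functions are not convex, and the main task is to bound their number of pieces.

## 3 Operations on piecewise linear functions

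In this section all functions are defined on $\mathbb R$, continuous, and piecewise linear with finitely many pieces. The *slope sequence* of $f$ lists the slopes of its maximal linear pieces from left to right. Let $m(f)$ be its length.

The *sign word* of a finite sequence consists of the signs of its nonzero consecutive differences. Let $\kappa$ be the number of minus signs and $\tau$ the number of sign changes in this word. We write $\kappa(f)$ and $\tau(f)$ in the case of a slope sequence. Thus $\kappa(f)$ counts the concave breakpoints of $f$, and $\tau(f)$ counts the alternations between convex and concave breakpoints. Clearly $\tau(f)\le m(f)$ and $\tau(f)\le2\kappa(f)$.

We use three observations on sequences.

(a) Deleting a term increases neither $\tau$ nor $\kappa$, because the new sign word is a subsequence of the old one.

(b) Repeating a term, or inserting between two neighbours a value which lies between them, does not change $\tau$. An insertion of this kind between increasing neighbours does not change $\kappa$ either.

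(c) Inserting an arbitrary term adds at most two signs, and so increases $\tau$ by at most $4$.

**Lemma 3.1** *We have*
$$m(f+g)\le m(f)+m(g),\qquad \kappa(f+g)\le\kappa(f)+\kappa(g),\qquad \tau(f+g)\le\tau(f)+2m(g).$$
*The pointwise minimum of $f_1,\dots,f_t$ has at most $t\sum_im(f_i)$ pieces.*

**Proof.** The first two inequalities are clear. The sign words of $f$ and $f+g$ differ only at breakpoints of $g$, and each of these adds at most two sign changes. Between consecutive breakpoints of the $f_i$, their minimum is the minimum of $t$ linear functions. ∎

The *infimal convolution* of $f$ and $k$ is $(f\,\square\,k)(H)=\min_y\{f(y)+k(H-y)\}$.

**Lemma 3.2** *Let $f\ge0$, let $k$ be one of the functions $f_e$, and let $g=f\,\square\,k$. Then*
$$\tau(g)\le\tau(f),\qquad\kappa(g)\le\kappa(f),\qquad m(g)\le m(f)+4(\tau(f)+1).$$
*Moreover, $g$ is the lower envelope of $O(m(f))$ explicitly given segments and rays.*

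**Proof.** The minimum defining $g(H)$ is attained at a point $y$ such that $y$ is a breakpoint of $f$ or $H-y$ is a breakpoint of $k$. Hence $g$ is the minimum of $m(f)-1$ translates of $k$ and at most three translates of $f$. This proves the last assertion.

The largest minimizer $y(H)$ is nondecreasing in $H$. Indeed, suppose that $H<H'$ and $y=y(H)>y'=y(H')$. Convexity gives
$$k(H'-y)+k(H-y')\le k(H-y)+k(H'-y').$$
Adding $f(y)+f(y')$ shows that $y$ is also a minimizer for $H'$, a contradiction.

Extend the slope sequence of $f$ as follows. At every convex breakpoint, insert in increasing order the slopes of $k$ which lie strictly between the two adjacent slopes. By (b), the extended sequence has the same values of $\tau$ and $\kappa$. If a slope $\gamma$ is inserted $j$ times, then the original sequence contains $2j$ terms lying alternately below and above $\gamma$. By (a), $j\le\tau(f)+1$. So the extended sequence has at most $m(f)+4(\tau(f)+1)$ terms. By (a), it remains to show that the slope sequence of $g$ is a subsequence of it.

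In the interior of each piece of $g$, choose a point $H$ which is not the sum of a breakpoint of $f$ and a breakpoint of $k$. Let $\gamma=g'(H)$ and $y=y(H)$. The inequalities
$$g(H+t)\le f(y+t)+k(H-y),\qquad g(H+t)\le f(y)+k(H-y+t)$$
hold with equality for $t=0$. For the one-sided derivatives this implies
$$f'_-(y)\le\gamma\le f'_+(y),\qquad k'_-(H-y)\le\gamma\le k'_+(H-y).$$
Thus either $\gamma=f'(y)$, or $y$ is a convex breakpoint of $f$ and $\gamma=k'(H-y)$. In the second case, $\gamma$ is a slope adjacent to $y$ or a slope inserted at $y$.

In this way every piece of $g$ is assigned to a term of the extended sequence. The assignment preserves the order, because $y(H)$ is nondecreasing and $k'(H-y)$ is nondecreasing in $H$ for fixed $y$. It is injective, because adjacent pieces have different slopes. ∎

The next lemma treats the replacement of parts of a function by vertical translates of another function. The translates may all be different.

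**Lemma 3.3** *Let $\hat f\le f$, and suppose that $\hat f-g$ is constant on each component of the open set $U=\{H:\hat f(H)<f(H)\}$. Then, with absolute constants,*
$$\begin{aligned}\tau(\hat f)&\le\tau(f)+O(m(g)),\\ \kappa(\hat f)&\le3\kappa(f)+O(m(g)),\\ m(\hat f)&\le m(f)+O(\tau(f)+m(g)).\end{aligned}$$

**Proof.** Call a component of $U$ *plain* if it is bounded and contains no breakpoint of $g$. There are at most $m(g)+1$ other components, and $\hat f$ has $O(m(g))$ pieces on them in total.

On a plain component $J$, the function $\hat f$ is a chord lying strictly below $f$. Let $\gamma_J$ be its slope, and let $\alpha_J$ and $\beta_J$ be the first and the last slope of $f$ in $J$. Then
$$\alpha_J>\gamma_J>\beta_J.\tag{3}$$

We transform the slope sequence of $f$ into that of $\hat f$. First split the pieces of $f$ at the end points of all components, which repeats terms. For each plain $J$, delete the terms between $\alpha_J$ and $\beta_J$, insert $\gamma_J$ there, and then delete $\alpha_J$ and $\beta_J$. For the other components, insert the $O(m(g))$ slopes of $\hat f$ and delete those of $f$. Finally delete repetitions. Now (a), (b), (c) and (3) give the first inequality.

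Let $t$ be the number of plain components. By (3), each of them contains a concave breakpoint of $f$, so $t\le\kappa(f)$. Next list the pairs $\alpha_J,\beta_J$ from left to right. By (a) and (b), this list has at most $\tau(f)$ sign changes. If consecutive plain components $J,J'$ lie in the same piece of $g$, then $\gamma_J=\gamma_{J'}$, and (3) yields the sign change $\alpha_J>\beta_J<\alpha_{J'}$. Therefore $t\le\tau(f)+m(g)$.

Every breakpoint of $\hat f$ is a breakpoint of $f$ of the same type, a breakpoint of $g$, or an end point of a component. The last two kinds number at most $2t+O(m(g))$. The two bounds on $t$ give the remaining inequalities. ∎

If $f(H)\to\infty$ for $H\to-\infty$, we define the *prefix minimum* $\bar f(H)=\min_{y\le H}f(y)$. It is constant on every component of $\{\bar f<f\}$. Lemma 3.3 with $g=0$ gives
$$m(\bar f)=O(m(f)),\qquad\kappa(\bar f)\le3\kappa(f)+O(1).\tag{4}$$

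## 4 Simultaneous height balancing of a rooted tree

### 4.1 The recursion

Let $F_v(H)$ be the minimum penalized cost on $B_v$ such that $b_x(v)=H$ and all facilities in $T_v$ have two tight children. This function is nonnegative and tends to infinity for $H\to\pm\infty$. For a set $A$ of children of a vertex and $0\le j\le\min\{2,|A|\}$, put
$$Q_j^A=\min_{A'\subseteq A,\ |A'|=j}\Big(\sum_{w\in A'}F_w+\sum_{w\in A\setminus A'}\bar F_w\Big).$$
Let $j(v)=2$ for $v\in S$ and $j(v)=1$ otherwise. For a leaf we have $F_v=f_{e_v}$. At an inner vertex, $j(v)$ branches must reach the height of $T_v$ and no branch may exceed it. Hence
$$G_v=Q^{C(v)}_{j(v)},\qquad F_v=G_v\,\square\,f_{e_v}.\tag{5}$$
This leads to the following algorithm. The integer minimizers which it uses exist by Lemma 2.3.

---

**Algorithm 1** solves the simultaneous height balancing problem.

**begin**

1. Compute $G_v$, $F_v$ and $\bar F_v$ by (5), proceeding from the leaves to the root.
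2. Choose an integer minimizer $H_\rho$ of $F_\rho$. **If** $F_\rho(H_\rho)\ge M$ **then** stop: the problem is infeasible.
3. **For** every inner vertex $v$, from the root downwards, **do**
   * choose an integer $y$ with $F_v(H_v)=G_v(y)+f_{e_v}(H_v-y)$ and set $x(e_v)=H_v-y$;
   * choose a set $A'$ attaining $G_v(y)$ and set $H_w=y$ for $w\in A'$;
   * for every other child $w$, choose an integer $H_w\le y$ with $F_w(H_w)=\bar F_w(y)$.
4. Set $x(e_v)=H_v$ for every leaf $v$.

**end**

---

Suppose that every $F_v$ has at most $N$ pieces. Then $G_v$ is the minimum of at most $n^2$ sums with $O(nN)$ pieces each. The lower envelope of $t$ segments can be found with $O(t\log t)$ operations [12]. Together with Lemma 3.2, this shows that Algorithm 1 needs
$$n^{O(1)}N\log N\tag{6}$$
operations.

The numbers stay short. Sums, prefix minima and infimal convolutions distribute over pointwise minima. So every computed function is a minimum of convex functions built from the $f_e$ by these three operations. These convex functions have integer slopes of absolute value at most $nM$ and integer breakpoints in $[0,\sum_e\ell_{upp}(e)]$, where they take integer values of polynomial length. Thus every piece lies on a line with integer coefficients of polynomial length.

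### 4.2 The number of pieces

Lemma 3.1 and (4) imply
$$m(Q_j^A)=O\Big(1+|A|^2\sum_{w\in A}m(F_w)\Big).\tag{7}$$
We begin with branches without facilities. For them, $\bar F_v$ is the penalized version of the tree height reduction problem of [2, 18].

**Lemma 4.1** *If $p_v=0$, then $\bar F_v$ is convex and $m(F_v)\le4n_v^3$.*

**Proof.** Measure depths from the upper end of $e_v$. Then $\bar F_v(H)$ is the minimum cost of giving all leaves depth at most $H$. Let $F_{v,z}(H)$ be the minimum cost if, in addition, the leaf $z$ has depth exactly $H$. For an inner vertex $v$, a child $w$ and a leaf $z$ of $T_w$, we have
$$\bar F_v=\Big(\sum_{u\in C(v)}\bar F_u\Big)\square\,f_{e_v},\qquad F_{v,z}=\Big(F_{w,z}+\sum_{u\in C(v)\setminus\{w\}}\bar F_u\Big)\square\,f_{e_v}.$$
By induction and Lemma 3.2, all these functions are convex with at most $4n_v$ pieces. Now apply Lemma 3.1 to $F_v=\min_zF_{v,z}$. ∎

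The next lemma is the key to the analysis. What matters is that the leading terms on the right-hand sides have coefficient one.

**Lemma 4.2** *Let $w$ be a child of $v$, let $A=C(v)\setminus\{w\}$, and let every function $Q_j^A$ have at most $\mu$ pieces. Then*
$$\tau(F_v)\le\tau(F_w)+O(\mu),\qquad m(F_v)\le m(F_w)+O(\tau(F_w)+\mu).$$

**Proof.** Let $j=j(v)$. If $|A|<j$, then $G_v=F_w+Q^A_{j-1}$, and Lemmas 3.1 and 3.2 give the claim. Otherwise put $g=Q_j^A-Q_{j-1}^A$. Since $\bar F_u\le F_u$ for all $u$, we have $g\ge0$. Distinguishing whether $w$ is chosen as a tight child, we get
$$G_v=Q^A_{j-1}+\hat F,\qquad \hat F=\min\{F_w,\ \bar F_w+g\}.$$
On each component of $\{\hat F<F_w\}$ we have $\bar F_w<F_w$, so $\hat F-g=\bar F_w$ is constant there. Apply Lemmas 3.3, 3.1 and 3.2 in this order. ∎

Define the *rank* of $v$ by $r(v)=0$ if $p_v=0$, and by $r(v)=\lfloor\log_2p_v\rfloor+3$ otherwise.

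**Proposition 4.3** *There is an absolute constant $K\ge1$ such that $m(F_v)\le4n^2n_v(Kn)^{r(v)}$ for all $v$. In particular, $m(F_v)\le n^{\log_2p+O(1)}$.*

**Proof.** We use induction on the rank. Rank $0$ is covered by Lemma 4.1. Let $r=r(v)\ge3$ and $W=4n^2(Kn)^{r-1}$.

The subtree of a vertex of rank $r$ contains fewer than $2^{r-2}$ facilities. Such a vertex therefore has at most one child of rank $r$ and at most seven children of rank at least $r-2$. So the vertices of rank $r$ in $T_v$ form a descending path $v=v_t,\dots,v_1$. Let $v_0$ be any child of $v_1$. By induction,
$$\tau(F_{v_0})\le m(F_{v_0})\le Wn_{v_0}.$$

For $1\le i\le t$, split $A=C(v_i)\setminus\{v_{i-1}\}$ into the set $A_1$ of vertices of rank $r-1$ or $r-2$ and the remainder $A_2$. Then $|A_1|\le7$. By induction, $m(F_w)\le Wn_w$ for $w\in A_1$ and $m(F_w)\le Wn_w/n^2$ for $w\in A_2$. Each $Q_j^A$ is the minimum of at most three sums $Q_a^{A_1}+Q_{j-a}^{A_2}$. By (7) and Lemma 3.1, we may thus apply Lemma 4.2 to $v_i$ and $v_{i-1}$ with
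$$\mu_i=O\Big(W\big(1+\sum_{w\in A}n_w\big)\Big)=O\big(W(n_{v_i}-n_{v_{i-1}})\big).$$
Summing the first inequality of that lemma gives $\tau(F_{v_i})=O(Wn_v)$ for all $i$. Summing the second one then gives $m(F_v)=O(nWn_v)$. The hidden constant does not depend on $K$, so the induction closes for large $K$. The last assertion follows from $K^{\log_2p}=p^{O(1)}$. ∎

### 4.3 Few facilities

For small $p$ it pays to enumerate a few decisions in advance. Call a vertex $v$ *loaded* if $p_v>0$. The *key vertices* are the root, the facilities, and the vertices with at least two loaded children. There are at most $2p$ key vertices, and together they have fewer than $2p$ loaded children.

A *pattern* is a set $\Pi$ of loaded children of key vertices. Given $\Pi$, we admit at a key vertex $u$ only those sets $A'$ whose loaded members form the set $\Pi_u=\Pi\cap C(u)$. Patterns for which some key vertex has no admissible set are discarded. If $C_0(u)$ denotes the set of unloaded children, the recursion at $u$ becomes
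$$G_u=\sum_{w\in\Pi_u}F_w+\sum_{\substack{w\in C(u)\setminus\Pi\\ w\text{ loaded}}}\bar F_w+Q^{C_0(u)}_{j(u)-|\Pi_u|}.\tag{8}$$
At all other vertices (5) is unchanged. Every balanced vector is compatible with some pattern. So it suffices to run Algorithm 1 for each of the at most $4^p$ patterns and to take the best result. In the rest of this section the functions refer to a fixed pattern.

**Lemma 4.4** *Let $u$ be a key vertex and $v$ a proper ancestor of $u$ such that $u$ is the only key vertex on the path from $v$ to $u$. Then $\kappa(F_v)\le3\kappa(F_u)+O(n^3)$.*

**Proof.** Let $x$ range over the lengths of the edges of $B_v$ outside $B_u$, and let $c(x)$ be their penalized cost. Let $Z$ be the set of leaves of $T_v$ outside $T_u$. Denote by $d_z(x)$ the depth of $z\in Z$ and by $d(x)$ the depth of the parent of $u$, both measured from the upper end of $e_v$. Then $F_v(H)$ is the minimum of $c(x)+F_u(y)$ subject to
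$$d_z(x)\le H\quad(z\in Z),\qquad d(x)+y\le H,$$
where at least one constraint holds with equality.

Let $F^0(H)\ge F_v(H)$ be the minimum when the last constraint is required to be an equality. The function $F^0$ arises from $F_u$ by adding prefix minima of unloaded branches, which are convex, and by convolutions with functions $f_e$. Hence $\kappa(F^0)\le\kappa(F_u)$. If $Z=\emptyset$, then $F_v=F^0$ and we are done.

Otherwise let $g(H)=\min\{c(x):\max_{z\in Z}d_z(x)=H\}$. Edges which lead to no leaf of $Z$ can keep their original lengths here. So $g$ is the cost function of a branch without facilities, and $m(g)\le4n^3$.

Suppose that $F_v(H)<F^0(H)$, and let $(x,y)$ attain $F_v(H)$. Then $d(x)+y<H$. Consequently $\max_zd_z(x)=H$, and $y$ is a local minimizer of $F_u$. We claim that $c(x)=g(H)$. If not, a vector $x'$ attaining $g(H)$ has $c(x')<c(x)$, and the optimality of $(x,y)$ forces $d(x')+y>H$. Some point $x''$ between $x$ and $x'$ then satisfies $d(x'')+y=H$. By convexity it also satisfies the other constraints and $c(x'')\le c(x)$. This gives $F^0(H)\le F_v(H)$, a contradiction.

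Thus on $\{F_v<F^0\}$ the continuous function $F_v-g$ takes only local minimum values of $F_u$. There are finitely many of these, so $F_v-g$ is constant on every component. Lemma 3.3 completes the proof. ∎

Put $\psi(v)=m(F_v)+n\kappa(F_v)+n^6$. In the situation of Lemma 4.4, all functions on the path from $u$ to $v$ have $\tau=O(\kappa(F_u)+n^3)$. By (7) and Lemma 4.1, Lemma 4.2 applies along this path with $\mu=O(n^5)$. Hence
$$m(F_v)\le m(F_u)+O(n\kappa(F_u)+n^6),$$
and therefore $\psi(v)=O(\psi(u))$.

Now let $u$ be a key vertex, and let $u_1,\dots,u_t$ be the topmost key vertices below it. From (8), (4), Lemmas 3.1 and 3.2 and the preceding estimate we get
$$\psi(u)=O\big(n^6+\psi(u_1)+\dots+\psi(u_t)\big).$$
By induction, $\psi(u)\le K_1^{a}n^6$, where $a\le2p$ is the number of key vertices in $T_u$ and $K_1$ is an absolute constant. So for every pattern all functions have $2^{O(p)}n^6$ pieces. Combining this bound and Proposition 4.3 with (6), we obtain

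**Theorem 4.5** *The simultaneous height balancing problem can be solved with $n^{\log_2p+O(1)}$ operations, and also with $2^{O(p)}n^{O(1)}$ operations.*

## 5 The nested problem without essential topology change

### 5.1 Upper bounds

Under condition (2), Lemma 2.2 identifies the location problem with the balancing problem. Theorem 4.5 therefore yields

**Theorem 5.1** *If no essential topology change can occur, the nested inverse absolute 1-center location problem can be solved with $\min\{n^{\log_2p+O(1)},\,2^{O(p)}n^{O(1)}\}$ operations. In particular, it can be solved in time $2^{O(\log^2|I|)}$.*

### 5.2 Branches with periodic cost functions

For the lower bounds we construct small branches whose cost reveals a binary digit of their height. From now on the bounds (ii) are enforced. By Lemma 2.3 we may restrict ourselves to integer lengths.

During the construction we allow lengths and bounds of arbitrary sign, with heights defined by (1). This is harmless. At the end we add $\Lambda(n_u-n_v)$ to the length and to both bounds of every edge from a parent $u$ to a child $v$. Every path from $u$ down to a leaf then grows by the same amount $\Lambda(n_u-1)$. Tight children and costs are unchanged. For a large integer $\Lambda$, all lower bounds become positive.

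Functions are now defined on $\mathbb Z$ and equal $+\infty$ outside their stated domain. Intervals are intervals of integers, and pieces refer to linear interpolation. A branch *realizes* $g$ if the minimum cost of a balanced integer vector of height $H$ is $g(H)+\gamma$ for all $H$, with a known constant $\gamma$. We use three rules, in which every vertex gets at most two children.

**(R1)** A single edge realizes the function $\sigma H$ on $[a,b]$ for any integer $\sigma$. Take the bounds $a,b$ and $c^+=c^-=|\sigma|$, with $\ell=a$ if $\sigma\ge0$ and $\ell=b$ otherwise. Placing this edge on top of a branch convolves the realized function with this linear function.

**(R2)** Let two branches realize $g_1$ and $g_2$. Identify their upper ends, make this vertex a facility, and put an edge of fixed length $0$ on top. The new branch realizes $g_1+g_2$.

**(R3)** The same construction without the new facility realizes $\min\{g_1+\bar g_2,\ \bar g_1+g_2\}$.

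Up to a constant, a convex function $u$ with $j$ pieces on an interval is the convolution of $j$ linear functions on intervals. By (R1), we can therefore pass from $g$ to $g\,\square\,u$ with $j$ edges.

Fix an integer $k\ge1$ and put $\beta=2^k$, $L=\beta^k$ and $D=[0,L-1]$. For a divisor $P$ of $L$, let $\chi_P$ be the function on $D$ which is $0$ at the multiples of $P$ and $1$ elsewhere.

Let $\delta\ge0$ be an integer. Apply (R3) to $2\delta H$ on $[0,L]$ and $\delta(H+1)$ on $[-1,L]$, and add $-\delta H$ by (R2). This realizes $\delta\min\{H,1\}$ on $[0,L]$. Adding the zero function on $D$, we realize $\delta\chi_L$ with $O(1)$ edges.

If we instead put an edge of fixed length $-1$ on top, we obtain the function with value $0$ at $-1$ and value $\delta$ on $D$. Combining it by (R3) with a function $g$ on $D$ gives $\min\{g,\bar g+\delta\}$ on $D$. We may add $-\sigma H$ before this step and $\sigma H$ after it. Hence $O(1)$ further edges turn one branch realizing $g$ into a branch realizing
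$$H\mapsto\min\Big\{g(H),\ \delta+\min_{0\le y\le H}\big(g(y)+\sigma(H-y)\big)\Big\}\quad\text{on }D.\tag{9}$$

**Lemma 5.2** *Let $P\ge2$ divide $L$, let $\varphi:[0,P-1]\to\mathbb Z$ have $j$ pieces, and let $K=5L^2\max|\varphi|$. Then $\varphi(H\bmod P)$ can be realized on $D$ from two branches realizing $K\chi_P$ and $O(j)$ further edges.*

**Proof.** Let $\Delta_t=\varphi(t+1)-\varphi(t)$. Define $w$ on $[0,P-1]$ by
$$w(0)=0,\qquad w(t+1)-w(t)=\sum_{i=t+1}^{P-2}\max\{\Delta_{i-1}-\Delta_i,0\},$$
and put $u=\varphi-w$. Then $w$ is concave and nondecreasing, $u$ is convex, and both have at most $j$ pieces. Since $0\le w\le4P^2\max|\varphi|$, we have $w\le K$ and $\max u-\min u\le K$.

From the first branch we realize $(K\chi_P)\,\square\,u$. For $H\in D$, exactly one $y\in D$ with $0\le H-y<P$ is a multiple of $P$. It contributes $u(H\bmod P)$, and every other $y$ contributes at least $K+\min u\ge\max u$. So this convolution equals $u(H\bmod P)$ on $D$.

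Write $w(t)=\min_i(\sigma_it+\delta_i)$ with one line for each piece. All $\sigma_i$ and $\delta_i$ are nonnegative integers. Let $\tilde w(H)=w(H\bmod P)$. We claim that
$$\tilde w(H)\le\tilde w(y)+\sigma_i(H-y)+\delta_i\qquad(0\le y\le H).\tag{10}$$
Put $t=H\bmod P$. If $H-y\ge t$, the right-hand side is at least $\sigma_it+\delta_i\ge w(t)$. Otherwise $y\bmod P=t-(H-y)$. A concave function with $w(0)=0$ is subadditive, so $w(t)\le\tilde w(y)+w(H-y)$, and (10) follows.

Starting from $g=K\chi_P\ge\tilde w$, apply (9) to the second branch once for every pair $(\sigma_i,\delta_i)$. No step increases $g$, and by (10) every step preserves $g\ge\tilde w$. The choice $y=H-t$ shows that after step $i$ we have $g(H)\le\sigma_it+\delta_i$. So the final function is $\tilde w$ on $D$. Adding the two functions by (R2) completes the proof. ∎

For $0\le a<k^2$, let $\mathrm{bit}_a(H)=\lfloor H/2^a\rfloor\bmod2$.

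**Lemma 5.3** *The functions $\mathrm{bit}_a$ and $-\mathrm{bit}_a$ can be realized on $D$ with $O(4^k)$ edges and numbers of $O(k^3)$ bits.*

**Proof.** For $i=k,k-1,\dots,1$, we realize every integer function on $D$ which has period $\beta^i$ and at most $3\beta$ pieces on $[0,\beta^i-1]$. By Lemma 5.2, this takes $O(\beta)$ edges and two branches realizing a multiple of $\chi_{\beta^i}$. For $i=k$, these branches have $O(1)$ edges. For $i<k$, the function $\chi_{\beta^i}$ has period $\beta^{i+1}$ and at most $3\beta$ pieces on $[0,\beta^{i+1}-1]$, so the preceding step applies.

The numbers of edges thus satisfy $s_k=O(\beta)$ and $s_i\le2s_{i+1}+O(\beta)$, whence $s_i=O(2^k\beta)=O(4^k)$. Each of the $k$ levels multiplies the values by $5L^2$, which gives the bound on their length.

Finally, let $i=\lfloor a/k\rfloor+1$. Then $\mathrm{bit}_a$ has period $\beta^i$, and one period consists of $\beta^i/2^a\le\beta$ constant blocks. So it has at most $2\beta$ pieces on $[0,\beta^i-1]$. ∎

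The branch realizing $\mathrm{bit}_0$ has $O(4^k)$ edges, and its cost alternates between two values at $2^{k^2}$ consecutive integers. By Lemma 2.3, its function $F_v$ takes the same values there. Hence the functions (5) can really have $n^{\Omega(\log n)}$ pieces.

### 5.3 Lower bounds

Let $\Phi$ be a Boolean formula in the variables $X_0,\dots,X_{N-1}$, built from $\lambda$ literals by binary conjunctions and disjunctions. We may assume that the all-false assignment does not satisfy $\Phi$, since this can be tested directly. Put $k=\lceil\sqrt N\,\rceil$, and let $H\in D$ encode the assignment $X_a=\mathrm{bit}_a(H)$.

For every subformula $\Psi$ we realize a function $g_\Psi\ge0$ on $D$ such that $g_\Psi(0)=0$ and, for $H\ge1$, $g_\Psi(H)=0$ holds exactly if $H$ satisfies $\Psi$. For the literals we take
$$g_{\neg X_a}=\mathrm{bit}_a,\qquad g_{X_a}=\chi_L-\mathrm{bit}_a.$$
For a conjunction we add the two functions by (R2). For a disjunction we use (R3), which yields the pointwise minimum because both prefix minima vanish on $D$.

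Finally we add the zero function on $[1,L-1]$ to $g_\Phi$ and make all lower bounds positive as in Subsection 5.2. The optimal cost of the resulting instance equals the known additive constant $\gamma$ if $\Phi$ is satisfiable, and is larger otherwise. We have proved

**Theorem 5.4** *Given a formula with $N$ variables and $\lambda$ literals, one can construct in time $\lambda^{O(1)}2^{O(\sqrt N)}$ an integer $\gamma$ and an instance of the nested inverse absolute 1-center location problem whose optimal cost is at most $\gamma$ if and only if the formula is satisfiable. The tree has $O(\lambda4^{\sqrt N})$ vertices, every vertex has at most two children, and all lower bounds are positive.*

We draw consequences under two assumptions. The first, $\mathrm{FPT}\ne\mathrm W[1]$, says that the existence of a clique of size $q$ in a graph with $\nu$ vertices cannot be decided in time $f(q)\nu^{O(1)}$ for any computable $f$, see Downey and Fellows [9]. The second is the *Satisfiability Hypothesis* of Stearns and Hunt [16]. It says that for no $\varepsilon>0$ can the satisfiability of CNF formulas of length $\lambda$ be decided in time $O(2^{\lambda^{1-\varepsilon}})$. We avoid the stronger Exponential Time Hypothesis, whose refutation has been announced [5, 6].

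**Corollary 5.5** *Consider the nested problem on binary trees with positive lower bounds.*

*(a) It has no polynomial algorithm unless $\mathrm{FPT}=\mathrm W[1]$.*

*(b) Under the Satisfiability Hypothesis, it cannot be solved in time $2^{O(\log^{2-\varepsilon}|I|)}$ for any $\varepsilon>0$, and it is not NP-hard.*

**Proof.** (a) Encode $q\le\nu$ vertices by $N=q\lceil\log_2\nu\rceil$ variables. The adjacency of two of them is a disjunction over the ordered pairs of adjacent vertices. So the clique property is expressed by a formula of length $\nu^{O(1)}$. Since $2\sqrt N\le q+\lceil\log_2\nu\rceil$, a polynomial algorithm and Theorem 5.4 would decide the clique problem in time $2^{O(q)}\nu^{O(1)}$.

(b) We may assume $\varepsilon\le1$. A formula of length $\lambda$ yields an instance with $\log|I|=O(\sqrt\lambda)$. The stated running time would thus decide satisfiability in time $2^{O(\lambda^{1-\varepsilon/2})}$. If the problem were NP-hard, Theorem 5.1 would decide satisfiability in time $2^{O(\log^2\lambda)}$. Both conclusions contradict the hypothesis. ∎

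## 6 The general nested inverse absolute 1-center location problem

We now drop condition (2). By Theorem 2.1, a facility $s$ is a center of $T_s$ exactly if two vertices $z,z'$ of $T_s$ satisfy $d_x(z,z')\ge2d_x(s,v)$ for all $v\in V(T_s)$. For fixed $z,z'$ these constraints are linear. So the general problem reduces to at most $n^{2p}$ linear programs, and its decision version lies in NP. We show that neither bound of Theorem 5.1 is likely to carry over.

In the *list sum problem* we are given sets $A_1,\dots,A_k$ of nonnegative integers and a target $B$. The question is whether $B=a_1+\dots+a_k$ for some $a_i\in A_i$. This problem is NP-hard, and W[1]-hard with respect to $k$, by the following standard encoding of the clique problem (compare [1, 9]).

Let the graph have the vertices $1,\dots,\nu$, and let $q$ be the clique size. Use numbers in base $2\nu+1$ with one digit for every ordered pair $(i,j)$ of distinct indices in $\{1,\dots,q\}$. For each $i$, one set contains for every vertex $v$ the number with digit $v$ in all positions $(i,j)$. For each $i<j$, one set contains for every ordered adjacent pair $(v,w)$ the number with digit $\nu-v$ in position $(i,j)$ and digit $\nu-w$ in position $(j,i)$. All other digits are $0$, and all digits of $B$ equal $\nu$. No carries occur, so the solutions correspond to the ordered cliques of size $q$.

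Consider an instance of the list sum problem. After subtracting the minima, we may assume that
$$A_i=\{0=a_{i,0}<a_{i,1}<\dots<a_{i,t_i}\},\qquad 0\le B\le\sum_ia_{i,t_i}.$$
Put
$$R=k+\sum_ia_{i,t_i},\qquad W=(k+2)R,\qquad Y=kWR+1.$$
We build a caterpillar. Its spine starts at the root $s_0$, passes through the *segments* $u_{i,0},\dots,u_{i,t_i}$ for $i=1,\dots,k$, and ends at a leaf $z$. The edges are as follows.

* The edge $u_{i,j-1}u_{i,j}$ has length $a_{i,j}-a_{i,j-1}$. It can be reduced down to $0$ free of charge and cannot be increased.
* The edge entering $u_{i,0}$ has fixed length $1$, and the edge entering $z$ has fixed length $Y+1$. So the spine has length $R+Y+1$.
* Every $u_{i,j}$ has a pendant edge of length $1$, called a *leg*. It cannot be reduced, and it can be increased up to $Y+R$ at cost $W-a_{i,j}$ per unit.
* The root has a pendant edge of fixed length $R+Y+1-B$.

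The facilities are $s_0$ and $s_i=u_{i,0}$ for $i=1,\dots,k$. We claim that the list sum instance is solvable if and only if there is a feasible modification of cost less than $(kW-B+1)Y$.

Suppose that $\sum_ia_{i,j_i}=B$. In every segment, reduce the path from $s_i$ to $u_{i,j_i}$ to length $0$. Then lengthen the leg at each $u_{i,j_i}$ until its leaf is as deep as $z$. The spine has been shortened by $B$, so by Lemma 2.2 all facilities are centers. The cost is at most
$$(kW-B)(Y+R-1)\le(kW-B)Y+kWR<(kW-B+1)Y.$$

Conversely, let $x$ be feasible with cost less than $(kW-B+1)Y$. Call a leg *long* if its length is at least $Y+1$. A long leg costs at least $(W-R)Y=(k+1)RY$. Since $(k+1)^2R\ge kW+1$, at most $k$ legs are long.

For $i\ge1$, Lemma 2.2 provides a vertex at distance $0$ from $s_i$ whose two branches have height $h_x(s_i)\ge Y+1$. The spine edge leaving segment $i$ has positive length, so this vertex is some $u_{i,j_i}$, and its leg is long. Hence no other leg is long, and the leaves of all other legs are less deep than $z$. By induction for $i=k,\dots,1$, the leaf $z$ is a deepest leaf of the spine branch at $u_{i,j_i}$, and therefore the leg at $u_{i,j_i}$ ends at the same depth as $z$.

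It follows that the spine branch at $s_0$ has height $d_x(s_0,z)$. Since $s_0$ is a center and both its edges have positive length, the spine has been shortened by exactly $B$. The contracted paths therefore give $\sum_ia_{i,j_i}\le B$. On the other hand, the long legs cost at least $(kW-\sum_ia_{i,j_i})Y$, which forces $\sum_ia_{i,j_i}>B-1$. Thus $\sum_ia_{i,j_i}=B$.

The construction takes polynomial time and uses $p=k+1$ facilities. This proves

**Theorem 6.1** *If topology changes are allowed, the nested inverse absolute 1-center location problem can be solved by at most $n^{2p}$ linear programs. With binary encoded data it is NP-hard, and W[1]-hard with respect to $p$, even on caterpillars in which every vertex has at most two children and at most one child that is not a leaf.*

On these caterpillars the hardness is due to the topology changes alone. Under condition (2), Lemma 4.2 applies along the spine with $\mu=O(1)$. All functions then have $O(n^2)$ pieces, and Algorithm 1 is polynomial.

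## 7 Concluding remarks

For a single prescribed center, topology changes affect the known running time only by a polynomial factor [2]. For nested centers, they separate a problem which is solvable in quasi-polynomial time and fixed-parameter tractable in $p$ from one which is NP-hard and W[1]-hard.

Our reductions use large numbers. Under condition (2) this is necessary: by Lemma 2.3, the recursion (5) may be restricted to the integer heights $0,\dots,\sum_e\ell_{upp}(e)$, which gives a pseudo-polynomial algorithm.

We have not treated vertex weights or vertex centers. For a vertex center, the equality of two heights is replaced by an inequality which involves the first edge of a longest path [2, 17]. We do not know whether Lemma 4.2 has an analogue in that case.
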